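# Data Informativity for Practical Stabilization of Sampled Lipschitz Systems by Static Feedback: A Sharp Factor of Three and Near-Optimal Chain Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when finitely many recorded transitions and a Lipschitz bound determine a static feedback that practically stabilizes every discrete-time plant consistent with them. Existing guarantees replace the unknown plant by a set-valued envelope, which lets it change at every step. We determine the price of this relaxation. We work with the maximum norm and bounded measurement errors, or with the Euclidean norm and exact data. If a feedback stabilizes all consistent plants after the Lipschitz and error bounds are tripled, then it has a common Lyapunov function for the original envelope, with the same rate, gain and target. For the maximum norm, no constant smaller than 3 works in all dimensions. We deduce that layered chain policies, which only replay recorded inputs, are nearly optimal on every data set. They match the rate and target of any static feedback, at the cost of a factor 9 in the bounds and one step of decay in the gain. When no regularity in the input is assumed and each input is recorded once, they recover exactly the set of states from which the target can be reached safely for every consistent plant.

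## I. Introduction

*Data informativity* asks whether an experiment contains enough information to design one controller for all the plants that could have produced it. For *linear systems* there are exact answers, both for noise-free data [1] and, with a common quadratic Lyapunov function, for noisy data [2]. These conditions are necessary as well as sufficient, so a failed test shows that the data are at fault.

For *nonlinear systems*, comparable statements are available when the dynamics are spanned by a known library of functions [3]. If only a Lipschitz bound is known, each sample confines the unknown map to a cone, and intersecting these cones gives a set-valued envelope [4]. Such envelopes underlie methods for predictive control [5], stability verification [6] and safe exploration [7], and have an analogue for monotone systems [8]. The *chain policies* of Siegelmann and Mallada [9] are simpler still: they replay each recorded input on a ball around its recorded initial state. That work shows that $O((3/\rho)^d\log(R/c))$ well-placed trajectories suffice to stabilize a ball of radius $R$ in dimension $d$ to precision $c$, where $\rho$ depends on the system.

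These stability guarantees are only sufficient conditions. An envelope is tight for a single transition, but along a trajectory it selects a new plant at every step. The true plant must respond similarly at similar states, and a feedback might exploit this. When a test fails, it is therefore unclear whether the data or the method is to blame. Known losslessness results for linear robust stability [10] and for finite abstractions [11] put the time variation into the uncertainty class. Xie and Guo [12] found the exact limit of feedback against a fixed Lipschitz function, but for a scalar, fully actuated plant that is learned online. We know of no converse for a given data set and time-invariant Lipschitz plants.

This paper supplies such a converse. The main tool is a closing lemma: every path of the envelope is either a trajectory of a single plant, or contains a segment that can be closed into a periodic orbit of one. Closing an orbit at a well-chosen near return is an idea of Pugh [13]. Here the perturbation is not small, and the issue is its exact size.

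**Contributions.** Items 1 and 2 concern discrete-time plants and static, possibly discontinuous, state feedback, in the two geometries of Assumption 1.

1. **A sharp informativity test:** A common Lyapunov function for the envelope is sufficient for informativity, and is necessary up to a factor 3 in the prior bounds (Theorem 1). For the maximum norm, 3 is the best dimension-free constant (Theorem 5).
2. **Near-optimality of chain policies:** A recursion on one radius per sample decides informativity up to a factor 9 in the bounds and one step of decay in the gain. When it succeeds, it returns a layered chain policy (Theorem 2).
3. **Lossless cases:** If no rate is prescribed, the recursion is exact for unrelated inputs recorded once, even against controllers that know the plant (Theorem 3). For general noise-free data it loses at most six times the slope observed in the data (Theorem 4). An exact version holds for one-sided Lipschitz differential equations with distinct constant inputs and noisy end points (Corollary 1).

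**Organization.** Section II sets up the problem. Section III proves the closing lemma and the informativity test. Section IV treats chain policies. Section V shows that the constant 3 and the restriction to static feedback are both needed, and Section VI concludes.

**Notation.** $B_r(x)$ is the closed ball of radius $r$ centered at $x$. We fix $\varepsilon>0$ and write $T:=\{x:\|x\|<\varepsilon\}$ and $\langle x\rangle:=\max\{\|x\|,\varepsilon\}$.

## II. Preliminaries

We consider an unknown plant
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in U. \tag{1}$$
The set $U$ may consist of signals of a common duration $\tau$, with $f$ the end-point map of a differential equation. Chain policies with links of duration $\tau$ are then static feedbacks for (1).

The set $U$ carries a metric $d_U$, which may take the value $+\infty$. We call the inputs *unrelated* if $d_U(u,u')=\infty$ whenever $u\ne u'$. This expresses Lipschitz continuity in the state alone, as assumed in [9].

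The data are $N\ge1$ transitions $(\xi_i,v_i)\mapsto y_i$, whose successors are measured with error at most $\eta$. We write $s=(x,u)$ and $\bar s_i=(\xi_i,v_i)$.

**Assumption 1 (Geometry).** One of the following holds.

- **(M)** $\|\cdot\|$ is the maximum norm, $d(s,s')=\|x-x'\|+d_U(u,u')$, and $\eta\ge0$.
- **(E)** $\|\cdot\|$ is the Euclidean norm, $d(s,s')^2=\|x-x'\|^2+d_U(u,u')^2$, and $\eta=0$. Either $U$ is a subset of a Hilbert space or the inputs are unrelated.

For $\ell>0$, let $\Sigma(\ell,\eta)$ be the set of maps $f$ with
$$\|f(s)-f(s')\|\le\ell\, d(s,s')\quad\forall s,s',\qquad \|f(\bar s_i)-y_i\|\le\eta\quad\forall i.$$

**Assumption 2 (Consistency).** $\Sigma(\ell,\eta)\neq\emptyset$. In particular,
$$\|y_i-y_j\|\le2\eta+\ell\, d(\bar s_i,\bar s_j)\qquad\forall i,j. \tag{2}$$

### A. Practical Stabilization and Informativity

Fix a bounded open set $S\supseteq T$ and a rate $\gamma\in(0,1)$. A *feedback* is any map $\pi:S\to U$.

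**Definition 1 (Practical Stabilization).** A feedback **stabilizes** $f$ with gain $K\ge1$ if every closed-loop trajectory with $x_0\in S$ stays in $S$ and satisfies
$$\|x_t\|\le K\gamma^t\langle x_0\rangle\qquad\text{whenever }x_1,\dots,x_t\notin T. \tag{3}$$
It **makes $T$ recurrent** for $f$ if every such trajectory stays in $S$ and visits $T$ at some positive time.

Condition (3) is practical exponential stability up to a change of constants. Applied from the last visit to $T$, it gives $\|x_t\|\le K\max\{\gamma^t\|x_0\|,\varepsilon\}$ for all $t$. Conversely, $\|x_t\|\le K'\gamma^t\|x_0\|+c$ implies (3) with $K=2K'$ and $\varepsilon=2c$.

**Definition 2 (Informativity).** The data are **$(\ell,\eta,K)$-informative** if one feedback stabilizes every $f\in\Sigma(\ell,\eta)$ with gain $K$.

### B. The Envelope

**Definition 3 (Envelope).** Put $\varrho_i(s):=\eta+\ell\, d(s,\bar s_i)$ and $\varrho(s):=\min_i\varrho_i(s)$. The **envelope** is
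$$F_{\ell,\eta}(s):=\bigcap_{i}B_{\varrho_i(s)}(y_i),$$
where a ball of infinite radius is $\mathbb R^n$. A **path** under $\pi$ is a sequence $x_0,\dots,x_m$ with $x_t\in S$ and $x_{t+1}\in F_{\ell,\eta}(x_t,\pi(x_t))$ for all $t<m$.

Every $f\in\Sigma(\ell,\eta)$ satisfies $f(s)\in F_{\ell,\eta}(s)$. The converse direction uses two classical extension results.

**Lemma 1 (Extension).** *Let Assumptions 1 and 2 hold. Let $\ell'\ge\ell$ and $\eta'\ge\eta$, with $\eta'=0$ in case (E). Suppose that finitely many transitions $s_a\mapsto z_a$ satisfy*
$$z_a\in F_{\ell',\eta'}(s_a),\qquad\|z_a-z_b\|\le\ell'd(s_a,s_b)\qquad\forall a,b.$$
*Then some $f\in\Sigma(\ell',\eta')$ has $f(s_a)=z_a$ for all $a$.*

*Proof.* In case (E), the transitions and the data together define an $\ell'$-Lipschitz map. By Kirszbraun's theorem [14], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant. For unrelated inputs, apply this to each input separately.

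In case (M), use McShane's formula [15] in each coordinate:
$$f(s):=\min\Big\{A,\ \min_a\big[z_a+\ell'd(s,s_a)\big],\ \min_i\big[y_i+\eta'+\ell'd(s,\bar s_i)\big]\Big\},$$
where $A$ exceeds all coordinates of the $z_a$ and $y_i$. This map is $\ell'$-Lipschitz. The hypotheses give $f(s_a)=z_a$, and together with (2) they give $\|f(\bar s_i)-y_i\|\le\eta'$. ∎

## III. Informativity and Common Lyapunov Functions

The natural certificate for the envelope is the following. No continuity is required.

**Definition 4 (Common Lyapunov Function).** A function $V:S\to\mathbb R$ is an **$(\ell,\eta,K)$-Lyapunov function** for $\pi$ if, for every $x\in S$:

- $\langle x\rangle\le V(x)\le K\langle x\rangle$;
- $F_{\ell,\eta}(x,\pi(x))\subseteq S$;
- $V(z)\le\gamma V(x)$ for all $z\in F_{\ell,\eta}(x,\pi(x))\setminus T$.

A path of the envelope may pass twice near the same point and continue in very different ways, which no plant can do. The next lemma shows that such a path then yields a periodic orbit.

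**Lemma 2 (Closing Lemma).** *Let Assumptions 1 and 2 hold, and let $x_0,\dots,x_m$ be a path under $\pi$. At least one of the following holds.*

*(a) The path is a closed-loop trajectory of a plant in $\Sigma(2\ell,\eta)$.*

*(b) Some plant in $\Sigma(3\ell,3\eta)$ has a closed-loop periodic orbit contained in $\{x_1,\dots,x_{m-1}\}$.*

*Proof.* Let $s_t=(x_t,\pi(x_t))$. Call a pair $0\le j<k<m$ a *return* if $d(s_j,s_k)$ is finite and
$$\ell\, d(s_j,s_k)\le2\varrho(s_k).$$
Pairs at infinite distance impose no Lipschitz constraint, and we ignore them below.

Suppose that $j<k$ is not a return, and choose $i$ with $\varrho_i(s_k)=\varrho(s_k)$. Then
$$\|x_{j+1}-x_{k+1}\|\le\varrho_i(s_j)+\varrho_i(s_k)\le2\varrho(s_k)+\ell\, d(s_j,s_k)\le2\ell\, d(s_j,s_k). \tag{4}$$
If there are no returns, Lemma 1 therefore gives (a).

Otherwise choose a return with $k-j$ minimal, and prescribe the transitions
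$$s_t\mapsto x_{t+1}\quad(j<t<k),\qquad s_k\mapsto x_{j+1}.$$
By minimality, no two of the indices $j+1,\dots,k$ form a return. So (4) covers every pair that does not involve $s_k$.

The redirected transition is compatible with the data, since for every $i$
$$\|x_{j+1}-y_i\|\le\varrho_i(s_j)\le\varrho_i(s_k)+2\varrho(s_k)\le3\varrho_i(s_k). \tag{5}$$
It is also compatible with the other transitions. For $j<t<k$ we have $2\varrho(s_k)<\ell\, d(s_t,s_k)$. Choosing $i$ with $\varrho_i(s_k)=\varrho(s_k)$ and using (5),
$$\|x_{j+1}-x_{t+1}\|\le\varrho_i(s_j)+\varrho_i(s_t)\le4\varrho(s_k)+\ell\, d(s_t,s_k)\le3\ell\, d(s_t,s_k).$$
Lemma 1 gives a plant in $\Sigma(3\ell,3\eta)$ with these transitions. Because the feedback is static, $x_{j+1},\dots,x_k$ is a periodic orbit of its closed loop. ∎

**Theorem 1 (Informativity up to a Factor of Three).** *Let Assumptions 1 and 2 hold. For every feedback $\pi$, each of the following statements implies the next.*

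*(i) $\pi$ stabilizes every plant in $\Sigma(3\ell,3\eta)$ with gain $K$.*

*(ii) $\pi$ has an $(\ell,\eta,K)$-Lyapunov function.*

*(iii) $\pi$ stabilizes every plant in $\Sigma(\ell,\eta)$ with gain $K$.*

*Proof.* Assume (i). If $F_{\ell,\eta}(x,\pi(x))$ contained a point outside $S$, Lemma 1 would give a plant that leaves $S$. Hence all paths stay in $S$.

Consider a path with $x_1,\dots,x_m\notin T$. Alternative (b) of Lemma 2 is impossible, because a periodic orbit outside $T$ violates (3) for large $t$. So (a) holds, and $\|x_m\|\le K\gamma^m\langle x_0\rangle$. Define
$$V(x):=\sup\gamma^{-m}\langle x_m\rangle,$$
where the supremum is over all $m\ge0$ and all paths with $x_0=x$ and $x_1,\dots,x_m\notin T$. Then $\langle x\rangle\le V(x)\le K\langle x\rangle$. If $z\in F_{\ell,\eta}(x,\pi(x))\setminus T$, every such path from $z$ can be prefixed with $x$, so $V(z)\le\gamma V(x)$. This proves (ii).

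Assume (ii). Closed-loop trajectories of plants in $\Sigma(\ell,\eta)$ are paths. They stay in $S$ and satisfy $\|x_t\|\le V(x_t)\le\gamma^tV(x_0)$ as long as $x_1,\dots,x_t\notin T$. This proves (iii). ∎

The feedback, region, target, rate and gain are the same in all three statements. Thus a guarantee for time-invariant plants, however it was obtained, carries over to plants that vary arbitrarily in time within one third of the bounds.

**Remark 1 (A Single Initial State).** With the constant 4, the periodic orbit in Lemma 2 can be reached from $x_0$. Take the first $k$ that ends a return, choose $j<k$ with $s_j$ nearest to $s_k$, keep all earlier transitions, and send $s_k$ to $x_{j+1}$. Then (5) still holds. For $t<k$, inequality (4) gives
$$\|x_{j+1}-x_{t+1}\|\le2\ell\, d(s_j,s_t)\le4\ell\, d(s_k,s_t).$$

## IV. Near-Optimality of Chain Policies

Theorem 1 leaves a search over all feedbacks and all functions $V$. We now replace it by a recursion on $N$ numbers. The recursion is the minimax backward iteration of [16], restricted to balls around the samples. It can also be seen as the bootstrapping step of [9, Theorem 4], repeated with the largest admissible radii.

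**Definition 5 (Radius Recursion).** Set $W_0:=T$ and, for $k\ge1$,
$$
\begin{aligned}
r_i^k&:=\big(\operatorname{dist}(y_i,\mathbb R^n\setminus W_{k-1})-\eta\big)/\ell,\\
C_k&:=\{x\in S:\|x-\xi_i\|<r_i^k\text{ for some }i\},\\
W_k&:=T\cup\{x\in C_k:\|x\|<\varepsilon\gamma^{-k}\}.
\end{aligned}
$$
Write $C_\infty:=\bigcup_kC_k$.

**Definition 6 (Layered Chain Policy).** At $x\in C_\infty$, take the least $k$ with $x\in C_k$. Apply the recorded input $v_i$ that minimizes $\|x-\xi_i\|/r_i^k$ among the indices with $r_i^k>0$.

Each layer is a normalized nearest-neighbor rule as in [9]. The only addition is the priority between layers.

For the next lemma, put $E:=S\setminus C_\infty$ and $Z:=\mathbb R^n\setminus(T\cup C_\infty)$. Let $z_i$ be a point of the closed set $Z$ nearest to $y_i$. Note that $Z\cap S=E\setminus T$.

**Lemma 3 (Properties of the Recursion).** *The following hold for any norm.*

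*(a) The sets $W_k$ and $C_k$ are open and increase with $k$. A state $x\in S$ lies in $C_k$ if and only if $B_{\eta+\ell\|x-\xi_i\|}(y_i)\subseteq W_{k-1}$ for some $i$.*

*(b) From $x_0\in C_k$, the layered chain policy steers every plant in $\Sigma(\ell,\eta)$ into $T$ at some time in $\{1,\dots,k\}$. At all earlier positive times, $x_t\in S$ and $\|x_t\|<\varepsilon\gamma^{t-k}$.*

*(c) $\|z_i-y_i\|\le\eta+\ell\|x-\xi_i\|$ for all $x\in E$ and all $i$.*

*Proof.* Monotonicity follows by induction from $W_0\subseteq W_1$, and the rest of (a) restates the definitions.

For (b), the policy uses a layer $k'\le k$, so $x_1\in W_{k'-1}\subseteq W_{k-1}$ by (a). Either $x_1\in T$, or $k\ge2$, $x_1\in C_{k-1}$ and $\|x_1\|<\varepsilon\gamma^{1-k}$. Now use induction on $k$.

For (c), boundedness of $S$ gives $\bigcup_kW_k=T\cup C_\infty$. If the inequality failed, the compact ball in (a) would lie in this union, and hence in a single $W_k$. This would put $x$ in $C_{k+1}$. ∎

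### A. Soundness and Completeness

Let $k(x)$ be the least integer with $\varepsilon\gamma^{-k(x)}>K\langle x\rangle$, so that $k(x)\ge1$. We say that the data pass the **chain test** if $x\in C_{k(x)}$ for every $x\in S$. For fixed $K$ and $\gamma$, and $S\subseteq B_R(0)$, the test involves $O(1+\log(R/\varepsilon))$ layers.

**Theorem 2 (Chain Policies Are Nearly Optimal).** *Let Assumptions 1 and 2 hold, and run the recursion with $(\ell,\eta)$.*

*(i) If the data pass the chain test, the layered chain policy stabilizes every plant in $\Sigma(\ell,\eta)$ with gain $K/\gamma$.*

*(ii) If the data are $(9\ell,9\eta,K)$-informative, they pass the chain test.*

*Proof.* Part (i) follows from Lemma 3(b) and $\varepsilon\gamma^{-k(x)}\le K\langle x\rangle/\gamma$.

For (ii), let $\pi$ be a feedback that witnesses informativity. By Theorem 1 it has a $(3\ell,3\eta,K)$-Lyapunov function. So all paths of $F_{3\ell,3\eta}$ under $\pi$ stay in $S$ and satisfy (3).

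Suppose that $x_0\in S\setminus C_k$, where $k=k(x_0)$. We build such a path inductively. Given $x_t\in S\setminus C_{k-t}$ with $t<k$, put $s=(x_t,\pi(x_t))$ and choose $i$ with $\varrho_i(s)=\varrho(s)$. By Lemma 3(a) there is a point $x_{t+1}\notin W_{k-t-1}$ with
$$\|x_{t+1}-y_i\|\le\eta+\ell\|x_t-\xi_i\|\le\varrho_i(s).$$
By (2), $\|y_i-y_j\|\le\varrho_i(s)+\varrho_j(s)$ for every $j$. Hence $\|x_{t+1}-y_j\|\le3\varrho_j(s)$, which says that $x_{t+1}\in F_{3\ell,3\eta}(s)$.

It follows that $x_{t+1}\in S\setminus T$, and (3) gives
$$\|x_{t+1}\|\le K\gamma^{t+1}\langle x_0\rangle<\varepsilon\gamma^{t+1-k}.$$
If $t+1<k$, this bound and $x_{t+1}\notin W_{k-t-1}$ force $x_{t+1}\notin C_{k-t-1}$, so the induction continues. If $t+1=k$, the bound contradicts $x_{t+1}\notin T$. ∎

**Remark 2 (Sample Complexity).** Theorem 2 holds for each data set, and adding samples can only enlarge the sets $C_k$. Along any sequence of experiments, the chain test therefore succeeds no later than any method can certify a static feedback for $\Sigma(9\ell,9\eta)$ with gain $K$. The verification conditions of [9] use $\ell=e^{L\tau}$, where $L$ is a Lipschitz constant of the vector field. In these terms, multiplying $\ell$ by 9 replaces $L$ by $L+(\ln9)/\tau$.

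### B. Lossless Cases

We now drop the prescribed rate. The first result covers the situation in which each stored signal comes with a single trajectory.

**Theorem 3 (Exact Region).** *Let the norm be arbitrary, the inputs unrelated, and $v_1,\dots,v_N$ distinct. There is a single plant in $\Sigma(\ell,\eta)$ for which no input sequence steers any state of $S\setminus C_\infty$ into $T$ at a positive time without first leaving $S$.*

Together with Lemma 3(b), this identifies $C_\infty$ as the largest region that any controller can guarantee, even one that has memory or knows the plant.

*Proof.* Define
$$f(x,v_i):=y_i+\min\Big\{1,\frac{\eta+\ell\|x-\xi_i\|}{\|z_i-y_i\|}\Big\}(z_i-y_i),$$
with $f(\cdot,v_i):=y_i$ if $z_i=y_i$. For every unrecorded input, let $f$ be a constant outside $S$. Then $f\in\Sigma(\ell,\eta)$.

By Lemma 3(c), $f(x,v_i)=z_i$ for all $x\in E$. Thus every input sends $E$ into $Z$, and each point of $Z$ lies outside $S$ or in $E\setminus T$. ∎

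For general data, the loss is controlled by the slope that the data actually exhibit. Let $L_0$ be the least nonnegative number with $\|y_i-y_j\|\le L_0\,d(\bar s_i,\bar s_j)$ for all pairs at finite distance.

**Theorem 4 (Additive Gap).** *Let Assumptions 1 and 2 hold with $\eta=0$. If some feedback makes $T$ recurrent for every plant in $\Sigma(\ell+6L_0,0)$, then $C_\infty=S$. The layered chain policy then makes $T$ recurrent for every plant in $\Sigma(\ell,0)$.*

*Proof.* Let $\pi$ be such a feedback, and suppose that $E\ne\emptyset$. As before, only pairs at finite distance matter.

For $x\in E$ and $s=(x,\pi(x))$, put $\delta(s):=\min_id(s,\bar s_i)$. This is finite, since otherwise Lemma 1 gives a plant that leaves $S$. Put
$$\mu(s):=\min_i\big[\|z_i-y_i\|+L_0\,d(s,\bar s_i)\big],$$
and let $z(s)$ be the point $z_i$ of a minimizing index. The function $\mu$ is $L_0$-Lipschitz, and $\mu\le(\ell+L_0)\delta$ by Lemma 3(c). The triangle inequality gives
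$$
\begin{aligned}
\|z(s)-y_i\|&\le\mu(s)+L_0\,d(s,\bar s_i),\\
\|z(s)-z(s')\|&\le\mu(s)+\mu(s')+L_0\,d(s,s').
\end{aligned}\tag{6}
$$
In particular $z(s)\in F_{\ell+2L_0,0}(s)$. Lemma 1 and invariance of $S$ give $z(s)\in S$, and hence $z(s)\in E\setminus T$.

Starting in $E$, we can therefore iterate $x_{t+1}=z(s_t)$ forever, where $s_t=(x_t,\pi(x_t))$. This sequence takes finitely many values. So there are $j<k$ with $d(s_j,s_k)\le2\delta(s_k)$. Choose them with $k-j$ minimal, and redirect $s_k$ to $z(s_j)$.

For every $i$, (6) gives
$$\|z(s_j)-y_i\|\le\mu(s_k)+2L_0\,d(s_j,s_k)+L_0\,d(s_k,\bar s_i)\le(\ell+6L_0)\,d(s_k,\bar s_i).$$
For $j<t<t'<k$ we have $2\delta(s_{t'})<d(s_t,s_{t'})$, so
$$\|z(s_t)-z(s_{t'})\|\le2\mu(s_{t'})+2L_0\,d(s_t,s_{t'})\le(\ell+3L_0)\,d(s_t,s_{t'}).$$
For $j<t<k$ we have $d(s_j,s_k)\le2\delta(s_k)<d(s_t,s_k)$, so
$$\|z(s_j)-z(s_t)\|\le2\mu(s_k)+2L_0\big[d(s_j,s_k)+d(s_t,s_k)\big]\le(\ell+5L_0)\,d(s_t,s_k).$$
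By Lemma 1, some plant in $\Sigma(\ell+6L_0,0)$ has the periodic orbit $x_{j+1},\dots,x_k$, which lies outside $T$. This is a contradiction. The last claim is Lemma 3(b). ∎

### C. Differential Equations

The plants constructed so far are maps, and need not be flow maps. In the following setting they can be chosen to be flows, for any sampling period. The prior is a one-sided Lipschitz bound, as in the implementation in [9].

**Corollary 1 (Exactness in Continuous Time).** *Use the Euclidean norm, with $n\ge2$, $\eta>0$ and $L\ge0$. Let inputs be held constant for a time $\tau$, and let $v_1,\dots,v_N$ be distinct. Consider all systems $\dot x=\phi(x,u)$ that are Lipschitz in $x$, satisfy*
$$(\phi(x,u)-\phi(x',u))^\top(x-x')\le L\|x-x'\|^2,$$
*and reproduce the recorded end points to within $\eta$. Run the recursion with $\ell=e^{L\tau}$. One feedback makes $T$ recurrent, at the sampling times, for all these systems if and only if $C_\infty=S$.*

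*Proof.* The sampled maps lie in $\Sigma(\ell,\eta)$ with unrelated inputs, so sufficiency is Lemma 3(b).

Suppose that $E\neq\emptyset$, and let $\pi$ be any feedback. Unless specified below, give the input $v_i$ the constant field $(y_i-\xi_i)/\tau$, and give unrecorded inputs the zero field. If $\pi$ uses an unrecorded input at some state, give that input a constant field that carries the state out of $S$, and we are done.

Otherwise write $\pi(x)=v_{i(x)}$ and iterate $x\mapsto z_{i(x)}$ from a point of $E$. Either some step leaves $S$, or the iteration enters a cycle in $E\setminus T$. On a cycle, each index occurs at most once. So it suffices to realize, for each $i$, one transition $x\mapsto z_i$ with $x\in E$ in addition to the data.

If $x=\xi_i$, then $\|z_i-y_i\|\le\eta$ by Lemma 3(c), and the constant field $(z_i-\xi_i)/\tau$ works. Otherwise, Lemma 3(c) and $\eta>0$ give a point $y_i'\in B_\eta(y_i)$ with
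$$\lambda:=\frac{\|z_i-y_i'\|}{\|x-\xi_i\|}\in(0,\ell].$$
Put $A=\tau^{-1}(\ln\lambda)I+\Omega$. Here $\Omega$ is skew-symmetric and generates, in time $\tau$, a planar rotation through an angle in $[0,\pi]$, chosen so that $e^{A\tau}(x-\xi_i)=z_i-y_i'$.

No eigenvalue of $A\tau$ is a nonzero multiple of $2\pi\sqrt{-1}$, so $\int_0^\tau e^{At}dt$ is invertible. Hence some affine field with linear part $A$ carries $\xi_i$ to $y_i'$ in time $\tau$. It then carries $x$ to $z_i$, and its one-sided Lipschitz constant is $\tau^{-1}\ln\lambda\le L$. ∎

## V. Extremal Examples

### A. The Factor Three Is Optimal

To defeat Lemma 2, we need data for which every way of closing a path creates a conflict at a slightly larger scale. We arrange these conflicts on a tree.

**Theorem 5 (Sharpness).** *Let $2\le\kappa<3$. In case (M), with two unrelated inputs and $n\le1+8/(3-\kappa)$, there are $S$, $\varepsilon$, $\ell$ and noise-free data satisfying Assumption 2 such that, for every $\gamma\in(0,1)$:*

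*(i) the data are $(\kappa\ell,0,K)$-informative for some $K$;*

*(ii) no feedback has an $(\ell,0,K')$-Lyapunov function, for any $K'$.*

*Proof.* **Step 1: A tree without long runs.** Put $e_i:=2-2^{1-i}$, so that $e_0=0$, $e_1=1$ and $2+e_i=2e_{i+1}$. Let $M$ be least with $e_M>\kappa-1$.

Let $P$ be the rooted tree whose root has level 0, and in which a node of level $j$ has exactly one child of each level $j+1,\dots,M$. The edge above a node of level $i$ has level $i$ and length $e_i$. Denote the tree metric by $\Delta$. Then $|P|=2^M\le4/(3-\kappa)$.

The *block* of a node $p$ is the list formed by the blocks of its children, in increasing order of level, followed by $p$. The block of the root lists all of $P$. Let $\sigma(p)$ be the successor of $p$ in this list, and let $\sigma(\text{root})$ be its first node.

A *run* is a sequence of steps $(p_t,q_t)\in P\times P$ with $p_{t+1}=\sigma(q_t)$ such that, for all $t,t'$,
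$$1+\Delta(p_t,q_t)\le\kappa, \tag{7}$$
$$2+\Delta(q_t,q_{t'})\le\kappa\,\Delta(p_t,p_{t'})\qquad\text{if }q_t\ne q_{t'}. \tag{8}$$
We claim that there is no infinite run. Every edge has length at least 1. So by (7), either $q_t=p_t$, or the two nodes are joined by an edge of level less than $M$. We use the following obstruction.

> (★) Let $c$ be the child of $p$ of level $i+1$. Let $q$ be the neighbor of $p$ along an edge of level $i$, or let $i=0$ and let $q=p$ be the root. Then no run contains both $(p,q)$ and $(c,c)$.

Indeed, $2+\Delta(q,c)=2+e_i+e_{i+1}=3e_{i+1}>\kappa\Delta(p,c)$, which violates (8).

An infinite run that reaches the first node of the block of $p$ must go on to take the step $(p,p)$. We prove this by downward induction on the level of $p$. By induction, the run takes the step $(c,c)$ at each child of $p$ in turn, and arrives at $p$. There, (7) and (★) exclude every $q\ne p$.

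At the root, (★) also excludes $q=p$. Hence an infinite run never reaches the first node of the list, and so $q_t$ is never the root.

Nor can $q_t$ be a child of $p_t$. Such a child has level $i<M$, so $\sigma(q_t)$ is the first node in the block of the child $c$ of level $i+1$. The step $(c,c)$ would follow, contrary to (★).

Thus $q_t$ is always $p_t$ or its parent, and $p_{t+1}$ comes strictly after $p_t$ in a finite list. This proves the claim. A finite run in which some $q_t$ repeats can be continued periodically. Therefore every run has at most $|P|$ steps.

**Step 2: The data.** Attach to each $p\in P$ a new leaf $\hat p$ by an edge of length 1, and let $\hat P$ be the set of new leaves. Let $D\ge3$ be the diameter of the enlarged tree. Mapping each node to its vector of distances from all nodes embeds this tree isometrically in the ball $B_D(0)$ of $\mathbb R^{2|P|}$, with the maximum norm. We identify nodes with their images.

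States are $x=(w,h)\in\mathbb R^{2|P|}\times\mathbb R$, and $U=\{0,1\}$. Put $\ell:=D$, $a:=D+3$, $H:=24\ell a$ and $\varepsilon:=1$. Let $S:=S_1\cup S_2$, where
$$S_1:=\{\|x\|<2a\},\qquad S_2:=\{\|x-(0,H)\|<10\ell a\}.$$
All distances between $S_1$ and $S_2$ lie in $[12\ell a,36\ell a]$. Since $\ell\ge3$, a transition from $S_1$ to $S_2$ and one from $S_2$ to $S_1$ always satisfy the Lipschitz inequality with constant $\ell$.

The assignment $\ell\hat p\mapsto\sigma(p)$ is 1-Lipschitz. Extend it coordinatewise to a 1-Lipschitz map $G$ with values in $B_D(0)$. Define
$$g_1(w,h):=\big(G(w),\ a-\min\{1,\operatorname{dist}(w,\ell\hat P)\}\big),\qquad g_0(x):=\psi(\|x\|)\,x,$$
where $\psi(r):=\min\{1,\max\{0,2r/a-1\}\}$. The map $g_1$ is 1-Lipschitz, and $g_0$ is 3-Lipschitz. Let
$$\Gamma:=\{(p,a):p\in P\}\cup\{(\ell\hat p,H):p\in P\}.$$
The data are:

- under input 1, the transitions $(\hat p,a)\mapsto(\ell p,H)$ for $p\in P$;
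- under input 1, the values of $g_1$ on a finite net of $S_2$ containing $\Gamma\cap S_2$;
- under input 0, the values of $g_0$ on a finite net of $S$ containing $\Gamma$.

These data are $\ell$-Lipschitz, so Assumption 2 holds by McShane's formula. Fix a small $\nu\in(0,1/2)$. Take the nets so fine that every $f\in\Sigma(3\ell,0)$ satisfies
$$\|f(\cdot,1)-g_1\|\le\nu/2\ \text{ on }S_2,\qquad\|f(\cdot,0)-g_0\|\le\nu/2\ \text{ on }S.$$

**Step 3: No Lyapunov function.** Input 0 fixes every point of $\Gamma$, and input 1 maps $(\ell\hat p,H)$ to $(\sigma(p),a)$. These are recorded transitions. Moreover,
$$(\ell\hat p,H)\in F_{\ell,0}((p,a),1),$$
because $\|\ell\hat p-\ell p'\|=\ell\|p-\hat p'\|$ for all $p'\in P$, and the constraints from samples in $S_2$ hold automatically.

Under any feedback, the envelope therefore has arbitrarily long paths in $\Gamma$, which is disjoint from $T$. Along these paths a Lyapunov function would fall below $\varepsilon$. This proves (ii).

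**Step 4: Informativity.** Let $\pi(x)=0$ if $\|x\|\le a-\nu$, and $\pi(x)=1$ otherwise. Fix $f\in\Sigma(\kappa\ell,0)$. On $B_{a-\nu}(0)$ we have
$$\|f(x,0)\|\le\max\{\|x\|-\nu/2,\ \nu/2\}.$$
So trajectories in this ball enter $T$ in a bounded number of steps and remain there.

Input 1 maps $S_2$ into $S_1$. It also maps $S_1$ into $S_2$, since for $x\in S_1$
$$\|f(x,1)-(0,H)\|\le3\ell\cdot3a+\ell D<10\ell a.$$
Thus $S$ is invariant, and trajectories outside $B_{a-\nu}(0)$ alternate between $S_1$ and $S_2$.

Suppose that $x=(w,h)\in S_2$ and $\|f(x,1)\|>a-\nu$. The first component of $f(x,1)$ has norm at most $D+\nu/2$, so its last coordinate exceeds $a-\nu$. Hence $w$ is within $3\nu/2$ of some $\ell\hat q$, and $f(x,1)$ is within $2\nu$ of $(\sigma(q),a)$.

Apart from its first two and last two states, a trajectory outside $B_{a-\nu}(0)$ thus defines steps $(p_t,q_t)$ with $p_{t+1}=\sigma(q_t)$. In each step, a state within $2\nu$ of $(p_t,a)$ is mapped to a state whose first component is within $3\nu/2$ of $\ell\hat q_t$.

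Comparing this transition with the sample at $(\hat p_t,a)$ gives (7), up to an error $O(\nu)$. Comparing two such transitions gives (8), up to $O(\nu)$. There are only finitely many instances of (7) and (8), so for small $\nu$ they hold exactly.

The steps therefore form a run, and there are at most $|P|$ of them. Consequently every trajectory enters $T$ permanently within a number of steps that is independent of $f$ and $x_0$. Since $S$ is bounded, (3) holds with a common gain $K$. This proves (i). ∎

### B. Feedback with Memory

Controllers with memory can experiment online, as in [12], [17]. For them, no finite factor can replace 3.

Take $n=1$, $U=[0,1]$ with its usual metric, $\varepsilon=1/2$ and any $L\ge4$. Let $S=(-L-2,L+2)$. Record $(\xi,0)\mapsto-1$ and $(\xi,1)\mapsto1$ for $\xi$ in a $\nu$-net of $S$.

The envelope $F_{4,0}(x,u)$ contains $-1$ when $u\le1/2$, and contains $1$ when $u\ge1/2$. So no feedback has a Lyapunov function for it.

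On the other hand, let $\nu<1/(2L^2+2L)$. Every $f\in\Sigma(L,0)$ keeps $S$ invariant, and has $f(1,u^*)=0$ for some $u^*$ by the intermediate value theorem. The input $u=1$ brings the state within $L\nu$ of 1. A controller that alternates this input with the points of a $\nu$-net of $U$ therefore reaches a state of norm at most $L(L\nu+\nu)<\varepsilon$. It does so in a bounded number of steps, for every $f\in\Sigma(L,0)$.

## VI. Conclusions

For discrete-time Lipschitz plants under static feedback, and in the geometries of Assumption 1, we have shown that:

1. A common Lyapunov function for the envelope characterizes informativity up to a factor 3, which is the best dimension-free constant for the maximum norm.
2. Layered chain policies are optimal on every data set, up to a factor 9 in the bounds and a factor $1/\gamma$ in the gain.
3. Without a prescribed rate, their loss on noise-free data is at most six times the observed slope. It vanishes, with or without noise, for unrelated inputs that are recorded once.

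We do not know the best constant for the Euclidean norm, and we do not claim that 9 is optimal. Evaluating the radii may be expensive in high dimension. Under fast sampling, where $\ell$ is close to 1, a factor 3 is a large loss. Corollary 1 avoids it only for distinct constant inputs, and a converse for general continuous-time data remains open.
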